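# Sample Complexity of Distinguishing Cause from Effect with Many Unknown Soft Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ and $Y$ take at most $k$ values each. We ask whether $X$ causes $Y$, $Y$ causes $X$, or a hidden variable causes both, when the experiments are not under our control. The data are $m_1$ observational samples and $s$ samples from each of $L$ environments. Each environment comes from a soft intervention whose form and target are unknown. We give sample complexities that are tight up to universal constants, including the dependence on the effect size $\varepsilon$.

When the environments share a target, we determine the full tradeoff among $m_1$, $L$ and $s$. For fixed $\varepsilon$ and $m_1\ge Ls$, the condition is $Ls^3\min\{m_1,k\}^4\gtrsim k^6$. When every environment has its own target, the observational distribution is known and $s\le k$, the number of environments needed for fixed $\varepsilon$ is of order $1+k^2/s^3+k^4/s^8$. The structure can thus be recovered from experiments that are each far too small to reveal their own target. Mixing targets is free above $s=k^{2/5}$ and polynomially costly below it.

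## 1 Introduction

Following Reichenbach, a correlation between $X$ and $Y$ has three basic explanations: $X\to Y$, $Y\to X$, and $X\leftarrow U\to Y$ with $U$ hidden. Experiments can separate them, and Acharya et al. (2023) asked how many experimental samples this takes. Their experimenter selects a variable and fixes it to a chosen value. For constant correlation, they showed that $O(k^{2/3})$ such samples suffice, and that $O(1)$ suffice once observations are plentiful. They left soft interventions for future work.

Much of the available evidence is soft. Hospitals, policy regimes and perturbation screens alter mechanisms without fixing values. Often nobody knows which variable was affected, and the data come from many small environments. A large literature shows that such changes identify causal structure when the distributions are known exactly. How much data do they require? Can many small experiments replace a large one, and can observations replace either?

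We answer these questions with matching upper and lower bounds. Sublinear identification remains possible without any control over the experiments. Observations reduce the interventional cost only down to a floor that is polynomial in $k$. Small experiments can be combined at an explicit exchange rate, which changes when their targets differ.

**Organization.** Sections 1.1 and 1.2 give the problem and the results. Sections 1.3 and 1.4 discuss earlier work and the proof ideas. Sections 2 and 3 treat a common target, and Sections 4 and 5 treat mixed targets.

### 1.1 Problem formulation

Consider a structural causal model with one of the three structures above and observational distribution $P$. A *soft intervention* replaces the assignment of one observed variable, its *target*, by any function of the same parents and independent noise. The resulting distribution $Q$ is an *environment*. We use two consequences of this definition.

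- **(F1)** If the target is the cause, then $P$ and $Q$ share the kernel of the effect given the cause.
- **(F2)** If the target is the effect, or the model is confounded, then the other variable has the same marginal under $P$ and $Q$.

Conversely, in the structure $X\to Y$, every $Q$ that keeps the kernel of $Y$ given $X$, or keeps the marginal of $X$, is an environment.

**Definition 1 (Informative environment).** Let
$$\delta_{X|Y}(P,Q)=\sum_y\min\{P(y),Q(y)\}\;d_{\rm TV}\big(P[X\mid y],Q[X\mid y]\big).$$
In the structure $X\to Y$, an environment is *$\varepsilon$-informative* if its target is $X$, $d_{\rm TV}(P[Y],Q[Y])\ge\varepsilon$, and $\delta_{X|Y}(P,Q)\ge\varepsilon$. The definition for $Y\to X$ is symmetric.

Each requirement excludes a competing explanation. An intervention on the effect is reproduced by a confounded model with $U=X$. If either distance is zero, the pair $(P,Q)$ is reproduced by the reversed structure.

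**Definition 2 (Soft Causal Structure Identification).** An algorithm receives $m_1$ samples from $P$ and $s$ samples from each of $Q_1,\dots,Q_L$, all independent. It knows which environment each sample came from, but not the targets. If the model is unconfounded, at least $L/4$ environments are promised to be $\varepsilon$-informative. The algorithm solves $\mathrm{SCSI}(k,\varepsilon)$ if it returns the true structure with probability at least $2/3$.

In the *common-target* version, all interventions act on the same variable. In the *mixed-target* version, the targets are arbitrary.

We write $m_2=Ls$ and $N=m_1+m_2$. The symbols $c,C,\lesssim,\gtrsim$ refer to universal constants. Lower bounds assume $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, where $k_0,\varepsilon_0$ are universal.

### 1.2 Our results

**Common target.** Define
$$g(\ell)=\max\left\{\frac{\sqrt{k\ell}}{\varepsilon^2},\ \frac{(k\ell)^{2/3}}{\varepsilon^{4/3}},\ \min\left\{\frac{k^2\ell^{2/3}}{N^{4/3}\varepsilon^{8/3}},\ \frac{k^{7/4}\ell^{1/2}}{N\varepsilon^2}\right\}\right\}.$$

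**Theorem 1.1.** *If $s\ge5$, $m_1\ge Cg(1)$ and $m_2\ge Cg(L)$, a polynomial-time algorithm solves common-target $\mathrm{SCSI}(k,\varepsilon)$.*

**Theorem 1.2.** *If $m_1\le cg(1)$ or $m_2\le cg(L)$, no algorithm solves common-target $\mathrm{SCSI}(k,\varepsilon)$. The lower bound on $m_2$ from the first two terms of $g(L)$ holds even when $P$ is known.*

For fixed $\varepsilon$ and $m_1\ge m_2$, the requirement becomes
$$m_2\gtrsim\frac{L^{2/3}k^2}{\min\{m_1,k\}^{4/3}}.$$
In this range, $L$ experiments of size $s$ are worth one experiment of size $L^{1/3}s$. Observations stop helping at $m_1\asymp k$.

**Mixed targets.** Here we take $P$ to be known, with marginals of full support. Define
$$L^*(s)=\frac{k^4}{s^8\varepsilon^8}+\frac{k^2}{s^4\varepsilon^8}+\frac{k^2}{s^3\varepsilon^4}.$$

**Theorem 1.3.** *If $4\le s\le k$ and $L\ge CL^*(s)$, a polynomial-time algorithm that knows $P$ solves mixed-target $\mathrm{SCSI}(k,\varepsilon)$.*

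**Theorem 1.4.** *If $4\le s\le k$ and $L\le cL^*(s)$, no algorithm solves mixed-target $\mathrm{SCSI}(k,\varepsilon)$, even when $P$ is known.*

The table gives the order of $m_2$ for fixed $\varepsilon$, subject to the stated minimum sizes of an environment. The first row lists the upper bounds of Acharya et al. (2023). The other rates are tight.

| Interventions | $m_1=m_2$ | $P$ known |
|---|---|---|
| Perfect and chosen | $k^{2/3}$ | $1$ |
| One unknown soft | $k^{6/7}$ | $k^{2/3}$ |
| $L$ unknown, common target | $\max\{k^{6/7}L^{2/7},(kL)^{2/3}\}$ | $(kL)^{2/3}$ |
| $L$ unknown, mixed targets | open | $\max\{(kL)^{2/3},k^{1/2}L^{7/8}\}$ |

### 1.3 Related Work

The use of distribution changes to orient an edge goes back at least to Hoover (1990) and Tian and Pearl (2001); see also Schölkopf et al. (2012). Jaber et al. (2020) characterize identifiability under soft interventions with unknown targets. Perry et al. (2022) study sparse mechanism shifts across environments, and Guo et al. (2023) prove identifiability from exchangeable data. These works do not determine the sample complexity over large alphabets. Jamshidi et al. (2025) extend the problem of Acharya et al. (2023) to continuous variables, still with chosen interventions.

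The closest model is that of Bengio et al. (2019): two categorical variables, a large observational sample, and many short episodes in which the cause is shifted. Their parameter count suggests that order $k$ samples adapt the correct model to one episode. Le Priol et al. (2021) and Schwabe et al. (2025) analyze this approach further. Theorems 1.1 and 1.2 give the minimax cost of finding the direction in that model.

The closest technical work is the conditional independence tester of Canonne et al. (2018). With two equal samples and fixed $\varepsilon$, it tests the invariance of $P[Y\mid X]$ using $O(k^{4/3})$ samples. In that case our rate equals their optimal rate for a *binary* outcome, although both of our variables have $k$ values.

We borrow from that paper the use of degree-four statistics, and of fourth differences hidden among heavy bins. Heavy bins, symbol splitting and unnormalized Poisson instances are standard in distribution testing (Valiant, 2011; Diakonikolas and Kane, 2016). The paired perturbations are those of Paninski (2008). Resampling from a known conditional is the idea behind the randomization test of Candès et al. (2018).

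### 1.4 Our technique

**Common target.** A direct invariance test needs repeated pairs $(x,y)$, which are rare. We instead multiply two determinants. One compares a cell of the contingency table with its row, and the other compares that row with the cell's column. The product vanishes when $X\to Y$ and is a nonnegative multiple of a square when $Y\to X$. Estimating it requires only repeated rows and repeated columns. Weights from an independent batch let all environments share one reference sample.

**Mixed targets.** The environments no longer share a mechanism, so they cannot be pooled. They are also too small to be sorted by target. We compute two independent bounded votes in each environment. The first has mean zero if either marginal is unchanged. The second has mean zero if $P[X\mid Y]$ is unchanged. Their product can therefore have nonzero mean only when $X$ is both the cause and the target. Heavy symbols weaken the second vote but strengthen the first, which gives the optimal rate.

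**Lower bounds.** We build tables from two-cell blocks and compare each construction with its transpose. For mixed targets, the two constructions contain the same perturbations. They differ only in which perturbations occur together in an environment.

## 2 Common Target: Algorithm

We use the following consequence of the Chernoff bound $\Pr[Z\le\mu/2]\le e^{-\mu/8}$. If $Z$ is a sum of independent Bernoulli variables with mean $\mu$, then
$$\mathrm E(1+Z)^{-r}\lesssim(1+\mu)^{-r}\qquad(1\le r\le8).\tag{1}$$

### 2.1 The statistic

Put $Q_0=P$. Split the sample from each $Q_e$ into five batches of size $b_e$, where $b_0=\lfloor m_1/5\rfloor$ and $b_e=\lfloor s/5\rfloor$ for $e\ge1$. We call values of $X$ *rows* and values of $Y$ *columns*.

Let $q_{xy}\in\mathbb R^{L+1}$ have coordinates $q^e_{xy}=b_eQ_e(x,y)$, and let $q_x,q_y$ be its row and column sums. Write $\Sigma v$ for the sum of the coordinates of $v$. For a row, column or cell $\bullet$, put
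$$n_\bullet=\Sigma q_\bullet,\qquad\eta_\bullet=q_\bullet/n_\bullet,\qquad\phi_\bullet=n_\bullet/(n_\bullet+1).$$
Cells with $n_{xy}=0$ contribute nothing and are omitted. Let $q^{(j)}_\bullet$ be the vector of counts in batch $j$. Its mean is $q_\bullet$.

The indices $e$ form two *groups*, $\{0\}$ and $\{1,\dots,L\}$. If the group of $e$ has $\ell$ members and total batch size $B$, let $\alpha_e=\min\{B,k\ell\}^{-1/2}$. Define
$$H^e_{xy}=\frac{q^e_x+1}{n_x+1}+\frac{q^e_y+1}{n_y+1},\qquad a^e_x=\alpha_e+\frac1{\sqrt k\,(n_x+1)},\qquad w^e_{xy}=\frac{a^e_x}{(n_x+1)^2(n_y+1)H^e_{xy}}.$$
Let $\hat w$ be the same expression computed from the counts in batch 5. With $[u,v]=(\Sigma u)v-(\Sigma v)u$, set
$$F_{xy}=[q^{(1)}_x,q^{(2)}_{xy}],\qquad G_{xy}=[q^{(3)}_x,q^{(4)}_y],\qquad T_{Y|X}=\sum_{e,x,y}\hat w^e_{xy}F^e_{xy}G^e_{xy}.$$
Exchanging the variables defines $T_{X|Y}$. The size of the signal is measured by
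$$\Delta_{xy}=\eta_y-\eta_x,\qquad\sigma^e_{xy}=n_{xy}\phi_x^2\phi_y\frac{(\Delta^e_{xy})^2}{H^e_{xy}},\qquad S=\sum_{e,x,y}a^e_x\sigma^e_{xy}.$$

**Lemma 1.** *Suppose $Q_0,\dots,Q_L$ share the kernel of $X$ given $Y$. There are universal $c_1,C_1>0$ such that, with probability at least $0.9$,*
$$T_{Y|X}\ge c_1S-C_1\sqrt{1+S},\qquad|T_{X|Y}|\le C_1\sqrt{1+S},$$
*and, if $S=0$, also $|T_{Y|X}|\le C_1$.*

*Proof.* **Weights.** The denominator of $w^e_{xy}$ equals
$$(n_x+1)\big[(q^e_x+1)(n_y+1)+(q^e_y+1)(n_x+1)\big].$$
So $w$ decreases in each of the four quantities in parentheses. Scaling all four by $R\ge1$ changes it by a factor of at most $R^4$. Markov's inequality and (1) give
$$\Pr[\hat w\ge400^{-4}w]\ge0.99,\qquad\mathrm E\hat w^2\lesssim w^2.\tag{2}$$

**Mean.** The hypothesis says that $\eta_{xy}=\eta_y$. Hence
$$\bar F:=\mathrm EF=n_xn_{xy}\Delta,\qquad\mathrm EG=n_xn_y\Delta,\qquad\mathrm E[T_{Y|X}\mid\hat w]=\sum(\hat w/w)\,a\,\sigma.$$
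By (2) and Markov's inequality, the terms with $\hat w<400^{-4}w$ carry more than half of $S$ with probability at most $0.02$. Otherwise the conditional mean is at least $c_1S$. For $T_{X|Y}$, the analogue of $\bar F$ is $[q_y,q_{xy}]=0$, so the conditional mean is zero.

**Variance.** Fix $\hat w$. The statistic is multilinear in four independent count arrays. Its second moment is therefore a quadratic form in the tensor product of their second-moment matrices. Replacing multinomial counts by independent Poisson counts preserves the means and increases these matrices in the semidefinite order. We may thus assume Poisson counts.

Let $\xi,\xi'$ be the centered versions of independent Poisson vectors with means $n\eta$ and $n'\eta'$, where $\eta,\eta'$ are probability vectors. For any $u$, put $M=2\sum_e(\eta^e+\eta'^e)u_e^2$. Then
$$\begin{aligned}
\mathrm E\langle u,[\xi,n'\eta']\rangle^2&=nn'^2\sum_e\eta^e(\langle u,\eta'\rangle-u_e)^2\le nn'^2M,\\
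\mathrm E\langle u,[\xi,\xi']\rangle^2&=nn'\sum_{e,f}\eta^e\eta'^f(u_f-u_e)^2\le nn'M.
\end{aligned}\tag{3}$$
Write $h=\eta_x+\eta_y$ and $\kappa=(n_x+1)^{-1}+(n_y+1)^{-1}$. Coordinatewise, $|\Delta|\le h\le H$ and $\kappa\le H$. By (3),
$$\mathrm E(G^e)^2\lesssim n_x^2n_y^2(\Delta^e)^2+n_xn_y(n_x+n_y+1)h^e.\tag{4}$$

Let $\xi^{(j)}=q^{(j)}-q$, and let $\langle\cdot,\cdot\rangle_{\hat w}$ be the inner product with weights $\hat w^e_{xy}$. The centered statistic is the sum over cells of
$$\langle[q^{(1)}_x,\xi^{(2)}_{xy}],G\rangle_{\hat w}+\langle[\xi^{(1)}_x,q_{xy}],G\rangle_{\hat w}+\langle\bar F,[\xi^{(3)}_x,q^{(4)}_y]\rangle_{\hat w}+\langle\bar F,[q_x,\xi^{(4)}_y]\rangle_{\hat w}.$$
The first terms are uncorrelated across cells, the second and third across rows, and the fourth across columns. Within a row we use $(\sum_yZ_{xy})^2\le\sum_y(n_x/n_{xy})Z_{xy}^2$, and similarly within a column.

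Apply (3) and (4), and average over $\hat w$ using (2). For each $(e,x,y)$, the first two terms contribute at most a constant times
$$w^2n_{xy}n_x(n_x+1)\,h\,\mathrm EG^2\lesssim a^2n_{xy}\left(\phi_x^3\phi_y^2\frac{\Delta^2}H+\min\{h,\kappa\}\right).\tag{5}$$
The last two contribute at most a constant times
$$w^2n_{xy}n_x^4n_y(n_y+1)h\Delta^2\le a^2\sigma.$$
The expected conditional variance is therefore $\lesssim\sum a^2(\sigma+n_{xy}\min\{h,\kappa\})$.

We treat the two summands of $a$ separately. Since $\alpha_e\le1$, we have $\sum\alpha_e^2\sigma\le S$. Next, $\sum_{x,y}n_{xy}h^e=2b_e$ and $\sum_{x,y}n_{xy}\kappa\le2k$. So each group contributes at most $2$ to $\sum\alpha_e^2n_{xy}\min\{h,\kappa\}$. Finally, $\sigma\le n_{xy}h$ and $\sum_eh^e=2$, so the second summand of $a$ contributes at most
$$\frac4k\sum_x\frac{n_x}{(n_x+1)^2}\le1.$$
The total is $O(1+S)$.

For $T_{X|Y}$, only the transpose of (5) occurs. Since $\phi_y^3\phi_x^2\le\phi_x^2\phi_y$, the same bound holds with the same $S$. Chebyshev's inequality finishes the proof. ∎

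**Lemma 2.** *Under the hypothesis of Lemma 1, suppose that $\frac1L\sum_{e\ge1}\delta_{Y|X}(P,Q_e)\ge\varepsilon/4$. Then one of the two groups, with $\ell$ members and total batch size $B$, satisfies*
$$S\gtrsim\min\left\{\frac{B^2\varepsilon^2}{(B+k\ell)\sqrt{\min\{B,k\ell\}}},\ \frac{N^2B^2\varepsilon^4}{k^3\ell\sqrt{\min\{B,k\}}}\right\}.$$

*Proof.* Let $\tau^e_x$ be the total variation distance between $Q_e[Y\mid x]$ and the pooled conditional $(n_{xy}/n_x)_y$, with $\tau^e_x=0$ if $Q_e(x)=0$. Since $\eta_{xy}=\eta_y$,
$$\sum_yn_{xy}|\Delta^e_{xy}|=2q^e_x\tau^e_x.$$
Put $\mu^e_x=\min\{P(x),Q_e(x)\}$. Define $v_x=\frac1L\sum_{e\ge1}\mu^e_x\tau^0_x$ for the group $\{0\}$, and $v_x=\frac1L\sum_{e\ge1}\mu^e_x\tau^e_x$ for the other group. By the triangle inequality, one group $\mathcal G$ has $\sum_xv_x\ge\varepsilon/8$.

In either case, $\sum_{e\in\mathcal G}q^e_x\tau^e_x\ge Bv_x$. Also $v_x$ is at most both $P(x)$ and $\frac1L\sum_{e\ge1}Q_e(x)$, so $n_x\gtrsim Nv_x$.

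For a set $R$ of rows, Cauchy–Schwarz gives
$$\sum_{e\in\mathcal G,\,x\in R,\,y}\sigma^e_{xy}\ge\frac{\big(2B\sum_{x\in R}\phi_xv_x\big)^2}{\sum_{e\in\mathcal G,\,x\in R,\,y}n_{xy}H^e_{xy}/\phi_y}.\tag{6}$$
To bound the denominator, we use
$$H^e_{xy}/\phi_y\le\eta^e_y+\frac2{n_y}+\frac{q^e_x+1}{n_x+1}.$$

Suppose first that the rows with $n_x\ge1$ carry half of $\sum_xv_x$, and let $R$ be those rows. The numerator of (6) is $\gtrsim B^2\varepsilon^2$, and its denominator is at most $2B+3k\ell$. The first bound follows from $a^e_x\ge\alpha_e$.

Otherwise let $R$ be the rows with $n_x<1$. Then
$$\sum_R\phi_xv_x\gtrsim N\sum_Rv_x^2\gtrsim N\varepsilon^2/k.$$
The denominator is at most $4k\ell$, since $H/\phi_y\le2+2/n_y$ and $\sum_Rn_x\le k$. On these rows $a^e_x\gtrsim\min\{B,k\}^{-1/2}$, which gives the second bound. ∎

### 2.2 Proof of Theorem 1.1

Let $*$ denote a constant variable.

> **Algorithm 1.**
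> 1. If $T_{X|*}\le C_1$ or $T_{Y|*}\le C_1$, return $X\leftarrow U\to Y$.
> 2. If $T_{Y|X}>T_{X|Y}$, return $Y\to X$. Otherwise return $X\to Y$.

**Sample complexity.** Both groups have $B\ge Cg(\ell)/10$. Taking $C$ large makes the bound in Lemma 2 exceed any prescribed constant.

**Error analysis.** The hypothesis of Lemma 1 holds trivially for the pairs $(*,X)$ and $(*,Y)$. Moreover, $\delta_{X|*}$ and $\delta_{Y|*}$ are the total variation distances between marginals.

If the model is confounded, (F2) makes one marginal the same in all environments. The corresponding $S$ is zero, and Step 1 answers correctly with probability at least $0.9$.

Now suppose $Y\to X$; the remaining case is symmetric. By the promise, the common target is $Y$, so (F1) gives the hypothesis of Lemma 1. An informative environment moves the marginal of $X$ by at least $\varepsilon$. By data processing, it moves the marginal of $Y$ at least as much. Lemma 2 thus applies to $(*,X)$, $(*,Y)$ and $(X,Y)$. With probability at least $0.7$, Step 1 does not stop and Step 2 answers correctly. ∎

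## 3 Common Target: Hardness

### 3.1 Differences of Poisson laws

Let $\mathrm{Poi}_z$ be the product Poisson law with mean vector $z$. For a positive vector $\rho$, a vector $v$ and a signed measure $\mu$, put
$$|v|_\rho^2=\sum_i\frac{v_i^2}{\rho_i},\qquad\|\mu\|_\rho^2=\sum_\omega\frac{\mu(\omega)^2}{\mathrm{Poi}_\rho(\omega)}.$$
Define the operators $A_vf(z)=\frac12(f(z+v)+f(z-v))$ and $D_v=A_v-I$.

**Lemma 3.** *If all mean vectors involved are nonnegative and within $|\cdot|_\rho$-distance $9$ of $\rho$, then*
$$\|D_v\mathrm{Poi}_z\|_\rho\lesssim|v|_\rho^2,\qquad\|D_uD_v\mathrm{Poi}_z\|_\rho\lesssim|u|_\rho^2|v|_\rho^2.$$
*The constants do not depend on the dimension.*

*Proof.* Summing the Poisson series shows that the inner product of $\mathrm{Poi}_z$ and $\mathrm{Poi}_{z'}$ is $\exp\langle z-\rho,z'-\rho\rangle_\rho$. We may therefore compute norms with
$$\Psi(z)=\bigoplus_{r\ge0}(z-\rho)^{\otimes r}/\sqrt{r!}$$
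in place of $\mathrm{Poi}_z$. On the ball of radius $9$, a derivative of order two or four in unit directions has squared norm at most $\sum_rr^881^r/r!<\infty$. Now apply
$$D_v\Psi(z)=\tfrac12\int_{-1}^1(1-|t|)\,\partial_v^2\Psi(z+tv)\,dt$$
once or twice. ∎

### 3.2 Lower bound

**Proposition 1.** *Let $m=\ell s\le N$ and $m\le cg(\ell)$. Given $N$ observational samples and $s$ samples from each of $\ell$ environments with a common target, no algorithm separates $X\to Y$ from $Y\to X$ with probability $2/3$ under the promise of Definition 2. If $m$ is at most $c$ times one of the first two terms of $g(\ell)$, this holds with $P$ known.*

*Proof.* Put $K=\lfloor(k-2)/3\rfloor$ and $\theta=21000\varepsilon\le1$.

**Construction.** The table contains $K$ *row blocks*, each with one row and two columns. It also contains $K$ *column blocks*, each with two rows and one column, and two isolated cells. These pieces share no rows or columns.

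We draw intensity tables $p,q^1,\dots,q^{2\ell}$, whose normalizations are $P$ and the environments. On the isolated cells, $p=(200N,200N)$ and $q^e=(200s,0)$. Blocks are drawn independently, from either a *null* law or an *active* law. In a null block, the vectors $p,q^1,\dots,q^{2\ell}\in\mathbb R^2$ are all proportional.

For $X\to Y$, the row blocks are null and the column blocks are active. All environments then share the kernel of $Y$ given $X$. For $Y\to X$, the roles are exchanged. We use two choices of block laws.

*Choice A.* Let $\beta=s/K$, $\lambda=\max\{1,\beta\}$ and $\gamma=\beta/(2\lambda)$. Set $p=(N/K,N/K)$. Independently for each $e$, with probability $\gamma$ the block is *heavy* for $e$, and $q^e=(\lambda,\lambda)$. Otherwise $q^e=(\beta,\beta)$ under the null law. Under the active law it is $\beta(1+\theta\zeta_e,1-\theta\zeta_e)$, for an independent uniform sign $\zeta_e$.

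*Choice B.* This choice requires $\alpha:=N\theta/K\le1$. Let $\beta=s\theta/K\le\alpha/\ell$ and $\gamma=\frac12\min\{m/K,1\}$. With probability $\gamma$ the block is *heavy*. We then pick $j\in[2\ell]$ uniformly and use the vector $\rho_j$ given by
$$p=q^j=(1,1),\qquad q^e=(1/\ell,1/\ell)\quad(e\ne j).$$
Otherwise we set
$$p=\alpha(2+\zeta_0,\,2-\zeta_0),\qquad q^e=\beta(2+\zeta_0+\zeta_e,\,2-\zeta_0+\zeta_e).$$
Here $\zeta_0$ is either *off* (zero) or *on* (a uniform sign). The family $(\zeta_e)_{e\ge1}$ is either off (all zero) or on (independent uniform signs). The null law turns on exactly one of the two, each with probability $1/2$. The active law turns on both or neither, each with probability $1/2$.

**Reduction to Poisson counts.** Call an active block *separating* for $e$ if it is not heavy for $e$ and, in Choice B, both parts are on. This has probability at least $1/4$. In a separating block, the conditionals defined by $p$ and $q^e$ are at distance $\theta/2$ in Choice A and at least $1/12$ in Choice B. In both cases, that distance times $\min\{\Sigma p/N,\Sigma q^e/s\}$ is at least $\theta/(6K)$.

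Suppose we observe independent Poisson counts with these intensities. Call $e$ *bad* if any of the following holds:

- it yields fewer than $s$ samples;
- its heavy blocks have total intensity above $300s$;
- it has fewer than $K/5$ separating blocks.

The expected heavy intensity is at most $3s$. By the inequalities of Markov and Chebyshev, each event has probability at most $0.01$ for large $K$. So, with probability at least $0.88$, at most $\ell/2$ environments are bad. Similarly, with probability at least $0.98$, the table $p$ yields at least $N$ samples and has heavy intensity at most $200N$.

On these events, $p$ has total intensity at most $700N$, and each good $q^e$ has total intensity at most $700s$. A good environment changes the conditional of the cause given the effect by at least
$$\frac K5\cdot\frac\theta{6K}\cdot\frac1{700}=\varepsilon.$$
The second isolated cell changes both marginals by at least $2/7$. Good environments are therefore informative.

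Select the first $\ell$ environments with at least $s$ samples, and subsample. Given the intensities and total counts, this produces independent samples from a valid instance. A successful algorithm would thus determine the direction with probability at least $0.86\cdot\frac23>0.57$.

Let $\mathcal A$ and $\mathcal N$ be the laws of the counts in an active and a null block. The two hypotheses are at total variation distance at most $2d_{\rm TV}(\mathcal A^K,\mathcal N^K)$. It suffices to show that the sum of the $\chi^2$ divergences over independent components is a small constant.

**Analysis of Choice A.** The components are the $2K\ell$ pairs of a block and an environment. Each null law dominates $\gamma\,\mathrm{Poi}_\rho$, where $\rho=(\lambda,\lambda)$. The active law differs from it by $(1-\gamma)D_v\mathrm{Poi}_{(\beta,\beta)}$, where $v=\beta\theta(1,-1)$. Lemma 3 bounds the sum by a constant times
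$$\frac{K\ell|v|_\rho^4}\gamma\asymp\theta^4\min\left\{\frac{m^3}{(K\ell)^2},\frac{m^2}{K\ell}\right\}.\tag{7}$$
The lemma applies whenever the right side is at most $1$. Indeed, for $\beta\le1$ all means lie in $[0,2]^2$, and for $\beta>1$ we have $|v|_\rho^2=2\beta\theta^2\le2$.

This proves the claim for the first two terms of $g$. In this choice, $P$ is fixed and is the same under both hypotheses.

**Analysis of Choice B.** If $N\theta>K$, the third term of $g$ is at most a constant times the second. So we may assume $\alpha\le1$.

Let $z$ be the block vector with everything off. Let $u$ and $v_e$ be the directions multiplied by $\zeta_0$ and $\zeta_e$. Telescoping gives
$$\mathcal A-\mathcal N=\frac{1-\gamma}2D_u\Big(\prod_eA_{v_e}-I\Big)\mathrm{Poi}_z=\frac{1-\gamma}2\sum_{j=1}^{2\ell}\mu_j,\qquad\mu_j=D_uD_{v_j}\prod_{e<j}A_{v_e}\mathrm{Poi}_z.$$
All means here lie coordinatewise between $0$ and $4\rho_j$, and $\Sigma\rho_j\le8$. They are thus within distance $\sqrt{72}$ of $\rho_j$. Also $|u|_{\rho_j}^2\le6\alpha^2$ and $|v_j|_{\rho_j}^2=2\beta^2$. Lemma 3 and convexity give $\|\mu_j\|_{\rho_j}\lesssim\alpha^2\beta^2$.

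Since $\mathcal N\ge\frac\gamma{2\ell}\sum_j\mathrm{Poi}_{\rho_j}$, pointwise Cauchy–Schwarz yields
$$K\chi^2(\mathcal A\|\mathcal N)\le\frac{2K\ell}\gamma\sum_j\|\mu_j\|_{\rho_j}^2\lesssim\frac{K\ell^2\alpha^4\beta^4}\gamma\asymp\frac{N^4m^4\theta^8}{K^6\ell^2\min\{m,K\}}.$$
This is small when $m$ is at most $c$ times the third term of $g(\ell)$. ∎

*Proof of Theorem 1.2.* If $m_2\le cg(L)$, apply Proposition 1 with $\ell=L$, noting that $m_1\le N$.

If $m_1\le cg(1)$, apply it to one environment $Q$ with $m_1$ samples. Then regard $Q$ as the observational distribution, and take all $L$ environments equal to $P$. This instance is valid because informativeness is symmetric in $P$ and $Q$. It uses only $m_2\le N$ samples from $P$. ∎

## 4 Mixed Targets: Algorithm

### 4.1 Votes from matched samples

The *vote* of signs $\epsilon_1,\dots,\epsilon_J$ is $\sum_i\epsilon_i/(4\sqrt J)$, clipped to $[-1,1]$. It is zero if $J=0$. Both of our votes follow one matching scheme.

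Draw $b$ *items* with i.i.d. types $t_1,\dots,t_b$. A type $t$ has a nonempty set $A(t)$ of at most three *resources*, capacities $c(t,a)\ge0$, and a number $\theta(t)\in[0,1]$. Let $d_a$ count the items that use resource $a$, and put
$$r_i=\min_{a\in A(t_i)}c(t_i,a)/d_a.$$
Assume that $\sum_ir_i\le1$. Each of $b$ further samples is independently sent to item $i$ with probability $r_i$, or else discarded. Every item that receives a sample produces one sign. Given the types and the routing, these signs are independent with means $\theta(t_i)^2$.

Let $\pi_a=\Pr[a\in A(t)]$, and define
$$p(t)=\min\Big\{1,\ \min_{a\in A(t)}\frac{b\,c(t,a)}{1+b\pi_a}\Big\},\qquad\bar W=b\,\mathrm E[\theta^2p],\qquad\bar J=b\,\mathrm Ep.$$

**Lemma 4.** *The expected vote is $\gtrsim\min\{1,\bar W/\sqrt{1+\bar J}\}$. In particular, it is nonnegative.*

*Proof.* First fix $J\ge1$ independent signs with means $\beta_i\ge0$, and let $W=\sum_i\beta_i$. Let $f(\tau)$ be the expected vote when all means are multiplied by $\tau\in[0,1]$. Then $f(0)=0$, and
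$$f'(\tau)\ge\sum_i\frac{\beta_i}{4\sqrt J}\Pr\Big[\Big|\sum_{j\ne i}\epsilon_j\Big|\le3\sqrt J\Big].$$
When $\tau W\le\sqrt J$, the inner sum has second moment at most $2J$, so the probability is at least $7/9$. Hence $f(1)\ge W/(6(W+\sqrt J))$.

Now let $I_i$ indicate that item $i$ receives a sample. Thus $J=\sum_iI_i$ and $W=\sum_i\theta(t_i)^2I_i$. Given all types, $\Pr[I_i=1]\asymp\min\{1,br_i\}$. For $i\ne j$, union bounds give
$$\Pr[I_i=I_j=1]\le\min\{1,br_i\}\min\{1,br_j\}.$$

Given $t_i$, Markov's inequality shows that, with probability at least $1/2$, every $a\in A(t_i)$ has $d_a\le6(1+b\pi_a)$. Given $t_i$, or given both $t_i$ and $t_j$, inequality (1) shows that $\mathrm Ed_a^{-2}\lesssim(1+b\pi_a)^{-2}$ for these resources. Using Cauchy–Schwarz for the upper bounds, we obtain
$$\mathrm E[I_i\mid t_i]\asymp p(t_i),\qquad\mathrm E[I_iI_j\mid t_i,t_j]\lesssim p(t_i)p(t_j).$$
It follows that $\mathrm EW\asymp\bar W$, $\mathrm EW^2\lesssim\bar W(1+\bar W)$ and $\mathrm E[WJ]\lesssim\bar W(1+\bar J)$. With the convention $0/0=0$,
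$$\mathrm E\frac W{W+\sqrt J}\ge\frac{(\mathrm EW)^2}{\mathrm EW^2+\sqrt{\mathrm EW\,\mathrm E[WJ]}}\gtrsim\frac{\bar W}{\bar W+\sqrt{1+\bar J}}.\qquad∎$$

### 4.2 Proof of Theorem 1.3

We describe the test for $X\to Y$. First split each column $y$ uniformly at random into $\lceil kP(y)\rceil$ columns. This preserves (F1), (F2) and the distances in Definition 1. There are now at most $2k$ columns, each with $P(y)\le1/k$. Divide the samples of an environment $Q$ into four batches of size $b=\lfloor s/4\rfloor$.

**First vote.** Give every sample in batches 1 and 2 an independent uniform label in $\{\pm1\}$, and assign it a column as follows.

- A sample labelled $-1$ gets a fresh draw from $P[Y]$.
- A sample $(x,y)$ labelled $+1$ in batch 1 keeps $y$.
- A sample $(x,y)$ labelled $+1$ in batch 2 gets a fresh draw from $P[Y\mid x]$.

The items are the samples of batch 1. Send each sample of batch 2 to a uniformly random item with the same column, if there is one. An item's sign is its label times the label of its first arrival. Let $V_1$ be the vote.

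**Second vote.** For each $(x_i,y_i)$ in batch 3, draw $x_i'\sim P[X\mid y_i]$. The item has type $(\{x_i,x_i'\},y_i)$. Its resources are these rows and this column. Put
$$\omega_i=\mathbb 1\{x_i\ne x_i'\}\min\left\{\frac{P(x_i)}{d_{x_i}},\frac{P(x_i')}{d_{x_i'}},\frac{P(y_i)}{d_{y_i}}\right\}.$$
A sample of batch 4 in row $x$ is sent to item $i$ with probability $\omega_i/P(x)$, for each $i$ with $x\in\{x_i,x_i'\}$. These probabilities sum to at most one. The sign is $+1$ if the first arrival lies in row $x_i$, and $-1$ otherwise. Let $V_2$ be the vote.

> **Algorithm 2.**
> 1. Compute $V_1V_2$ in each environment. If the sum exceeds $5\sqrt L$, return $X\to Y$.
> 2. Repeat with the variables exchanged. If that sum exceeds $5\sqrt L$, return $Y\to X$.
> 3. Return $X\leftarrow U\to Y$.

**Environments with mean zero.** If $Q[Y]=P[Y]$, the labels in batch 1 are independent of the assigned columns. If $Q[X]=P[X]$, the same holds in batch 2. In either case, $\mathrm EV_1=0$.

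If $P$ and $Q$ share the kernel of $X$ given $Y$, the order of $(x_i,x_i')$ is uniform given its type. The routing depends on the items only through their types, so $\mathrm EV_2=0$.

The two votes are independent. By (F1) and (F2), $\mathrm E[V_1V_2]=0$ unless the structure is $X\to Y$ and the target is $X$.

**Environments that shift the cause.** In the remaining case, $Q(x,y)=f_xP(x,y)$, where $f_x=Q(x)/P(x)$. Put $W_0=b^2\varepsilon^2/k$.

For the first vote, the columns in both batches have law $M=(P[Y]+Q[Y])/2$. Lemma 4 applies with capacity $M(y)$ and $\theta(y)=|Q(y)-P(y)|/(2M(y))$. Its parameters $\bar W_1,\bar J_1$ satisfy
$$\bar J_1=\Lambda:=\sum_y\frac{(bM(y))^2}{1+bM(y)}\le b,\qquad\Lambda\le4\bar W_1+\frac{4b^2}k.\tag{8}$$
For the last inequality, columns with $\theta\ge1/2$ contribute at most $4\bar W_1$, and the others have $M(y)\le2P(y)$.

Moreover, $\mathrm E\theta=d_{\rm TV}(P[Y],Q[Y])$ and $\mathrm E[1/p]\le1+2k/b$. If $Q$ is informative, Cauchy–Schwarz gives
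$$\bar W_1\ge\frac{b(\mathrm E\theta)^2}{\mathrm E[1/p]}\gtrsim W_0.$$

For the second vote, let $\nu(x,y,x')=P(x,y)P(x',y)/P(y)$. This law is symmetric in $x,x'$ and has marginals $P[X],P[Y],P[X]$. An ordered item has law $f_x\nu(x,y,x')$.

Given a type $(\{x,x'\},y)$ and the routing, the original row and the first arrival independently equal $x$ with probability $f_x/(f_x+f_{x'})$. So Lemma 4 applies with
$$\theta=\frac{|f_x-f_{x'}|}{f_x+f_{x'}},\qquad c(t,a)=\mathbb 1\{x\ne x'\}(f_x+f_{x'})P(a).$$
A function $\varphi$ of the type has mean $\frac12\sum\nu\,(f_x+f_{x'})\varphi$. By Jensen's inequality over $x'$,
$$\mathrm E\theta=\tfrac12\sum\nu\,|f_x-f_{x'}|\ge\tfrac12\sum_{x,y}P(x,y)\Big|f_x-\frac{Q(y)}{P(y)}\Big|\ge\delta_{X|Y}(P,Q).$$
Using the marginals of $\nu$, together with $\sum_a\pi_a\le3$ and $b\le k$, we also get
$$\mathrm E\Big[\frac{\mathbb 1\{x\ne x'\}}p\Big]\le1+\frac1{2b}\sum\nu\sum_{a\in\{x,x',y\}}\frac{1+b\pi_a}{P(a)}\lesssim\frac kb.$$
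Since $\theta=0$ when $x=x'$, Cauchy–Schwarz gives $\bar W_2\gtrsim W_0$ for informative $Q$.

To bound $\bar J_2$, note that types with $\theta<1/2$ have $(f_x+f_{x'})^2\le6f_xf_{x'}$. Also $\pi_y=Q(y)$ and $\sum_{x,x'}\nu f_xf_{x'}=Q(y)^2/P(y)$. Bounding $p$ through the resource $y$, and using $Q(y)\le2M(y)$, gives
$$\bar J_2\le4\bar W_2+3\sum_y\frac{(bQ(y))^2}{1+bQ(y)}\le4\bar W_2+12\Lambda.$$

Thus both votes have nonnegative mean whenever the cause is shifted. For informative $Q$, both means are $\gtrsim\min\{1,W_0/\sqrt{1+\Lambda}\}$.

**Sample complexity.** Let $\lambda=1+b^2/k$, and let $Q$ be informative. If $\Lambda\le8\lambda$, the product of the means is $\gtrsim\min\{1,W_0^2/\lambda\}$.

If $\Lambda>8\lambda$, then (8) gives $\bar W_1\ge\Lambda/8$, so $\mathrm EV_1\gtrsim1$. Since $\Lambda\le b$, we also have $\mathrm EV_2\gtrsim\min\{1,W_0/\sqrt b\}$. In both cases,
$$\mathrm E[V_1V_2]\gtrsim\min\left\{1,\frac{W_0^2}\lambda,\frac{W_0}{\sqrt b}\right\}\gtrsim(1+L^*(s))^{-1/2}.$$

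**Error analysis.** Each sum in Algorithm 2 has variance at most $L$. A sum for a false direction has mean zero. If $L\ge C_2(1+L^*(s))$ with $C_2$ large, a sum for the true direction has mean at least $10\sqrt L$. Chebyshev's inequality bounds the total error probability by $2/25$.

It remains to treat the case $CL^*(s)\le L<2C_2$. Since $L^*(s)\ge1/s$, we have $s\ge C/(2C_2)$. Split every environment into $r=\lceil2C_2\rceil$ environments of size $s'=\lfloor s/r\rfloor$. For large $C$, we have $s'\ge4$ and $L^*(s')\le(2r)^8L^*(s)\le1$. The previous paragraph now applies. ∎

## 5 Mixed Targets: Hardness

*Proof of Theorem 1.4.* Call the three terms of $L^*(s)$, in order, $L_1,L_2,L_3$. Proposition 1 gives the requirement $L\gtrsim L_3$ with $P$ known. It remains to rule out $L\le c(L_1+L_2)$.

Since $s\le k$, we have $L_1+L_2\le2L_3^2$. If $L<110$ and $c$ is small, then $L_3$ is large, and Proposition 1 already applies. So assume $L\ge110$.

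Put $K=\lfloor k/5\rfloor$ and $\theta=6\varepsilon$. We may also assume $s^2\theta^4\le K$, since otherwise $L_1+L_2=O(1)$.

**Construction.** Use $K$ row blocks, $K$ column blocks and $K$ *diagonal blocks*. A diagonal block consists of two cells that share neither a row nor a column. Distinct blocks use disjoint rows and columns. Let $P$ be uniform on the $6K$ cells.

To *tilt* a family of blocks, multiply the two cells of each block by $1+\theta\zeta$ and $1-\theta\zeta$, with an independent uniform sign $\zeta$ for each block. To *spike* the table, choose two blocks $j,j'$ independently and uniformly, and take
$$Q=\Big(1-\frac2s\Big)P+\frac1s(\mathrm{Unif}_j+\mathrm{Unif}_{j'}).$$
Draw the environments independently according to this table.

| Probability | $X\to Y$ | $Y\to X$ |
|---|---|---|
| 0.4 | tilt diagonal and column blocks | tilt diagonal and row blocks |
| 0.4 | tilt row blocks | tilt column blocks |
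| 0.1 | no change | no change |
| 0.1 | spike | spike |

Under $X\to Y$, the second option preserves $P[X]$, so it is an intervention on $Y$. In the other options, $Q/P$ is a function of $x$, so they are interventions on $X$. The first option makes both distances in Definition 1 equal to $\theta/6=\varepsilon$. By Chebyshev's inequality, the promise holds with probability at least $0.9$. The other direction is symmetric.

**Analysis.** Consider the $s$ samples of one environment. Let $\mathcal L_D,\mathcal L_C,\mathcal L_R$ be the likelihood ratios against $P^s$ for tilting the diagonal, column and row families, averaged over the signs. The families are disjoint, so the ratios multiply when two are tilted. The likelihood ratios of the two hypotheses differ by $0.4\,\Gamma$, where
$$\Gamma=\mathcal L_D\mathcal L_C+\mathcal L_R-\mathcal L_D\mathcal L_R-\mathcal L_C=(\mathcal L_D-1)(\mathcal L_C-\mathcal L_R).$$

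We first bound its second moment. Given the blocks that contain the samples, the three ratios are independent with mean one. The conditional second moment of each is $\mathrm E_\zeta\prod_i(1+\theta^2\zeta_{j(i)})$. Here the product runs over the samples in that family, and $j(i)$ is the block of sample $i$.

Let $Z,Z'$ be independent copies of $\frac{\theta^2}{3K}\sum_{j\le K}\zeta_j$. Averaging over the blocks gives
$$\begin{aligned}
\mathrm E_{P^s}[(\mathcal L_D-1)^2(\mathcal L_C-1)^2]&=\mathrm E\big[(1+Z+Z')^s-(1+Z)^s-(1+Z')^s+1\big]\\
&\le(\mathrm Ee^{sZ}-1)^2\le\big(e^{s^2\theta^4/(18K)}-1\big)^2.
\end{aligned}$$
The first inequality follows by expanding in powers, since all moments of $Z$ are nonnegative. The same bound holds with $\mathcal L_R$ in place of $\mathcal L_C$. Therefore
$$\mathrm E_{P^s}\Gamma^2\lesssim s^4\theta^8/K^2.$$

Next, the ratio of a family equals one unless some block of that family contains at least two samples. So $\Gamma\ne0$ requires two distinct blocks with at least two samples each. The spike selects these two blocks with probability at least $(3K)^{-2}$. It then multiplies the likelihood of each sample in them by at least $\max\{1,K/s\}$, and that of every other sample by $1-2/s$. Hence, wherever $\Gamma\ne0$, the likelihood ratio of the spike option is at least
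$$(3K)^{-2}(K/s)^4(1-2/s)^s\gtrsim K^2/s^4.$$

Including the option with no change, both hypotheses have likelihood ratio $\gtrsim1+K^2/s^4$ wherever $\Gamma\ne0$. Their $\chi^2$ divergence for one environment is thus
$$\lesssim\frac{s^4\theta^8/K^2}{1+K^2/s^4}\asymp\frac1{L_1+L_2}.$$
If $L\le c(L_1+L_2)$ with $c$ small, the laws of the full data are at total variation distance below $0.1$. A successful algorithm would separate them with probability at least $0.9\cdot\frac23=0.6$, a contradiction. ∎

## 6 Discussion

With plentiful observations, an experimenter who controls the intervention needs a number of samples independent of $k$. Without that control, order $k^{2/3}$ samples remain necessary. Spreading the samples over $L$ environments with a common target costs a further factor $L^{2/3}$. Mixing the targets costs nothing more, for fixed $\varepsilon$, until $L$ reaches $k^{4/5}$.

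For mixed targets, we have not determined the tradeoff with finitely many observations. We have also not treated $s>k$, which matters only when $\varepsilon\lesssim k^{-1/4}$. All of our guarantees use exact invariance of the untouched mechanism, and the cost of approximate invariance is open.
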